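# Does the Equation Help? No-Regret Reinforcement Learning with the Laplace, Heat and Wave Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness of a Markov decision process (MDP) has been motivated by the partial differential equations of physics. We ask what an agent gains by knowing the equation itself. We consider Strongly Smooth MDPs of order $\nu$ in dimension $d$ whose rewards and transitions solve the Laplace, the heat or the wave equation. With a simulator, all three equations remove a dimension from the sample complexity. In online learning they behave differently. The Laplace and heat equations are worth exactly one dimension: the minimax regret over $K$ episodes is $K^{\frac{\nu+d}{2\nu+d+1}+o(1)}$, and a polynomial-time algorithm attains it. The wave equation is worth strictly less. Once the state and action dimensions exceed a constant multiple of $\sqrt{\nu+1}$, it is worth nothing: an algorithm that ignores it has the optimal regret exponent.

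## 1. Introduction

In *reinforcement learning* (RL), an agent learns to control an unknown system, and its *regret* measures the reward lost while learning. For finite MDPs, the optimal regret over $K$ episodes grows as $\sqrt K$ (Azar et al., 2017). In a continuous state-action space of dimension $d$, the exponent deteriorates. For *Lipschitz MDPs* it is $\frac{d+1}{d+2}$ (Song & Sun, 2019). Maran et al. (2024a) introduced *Strongly* and *Weakly Smooth MDPs* and showed, using Legendre features, that the exponent tends to $1/2$ as the smoothness grows. Later work refined these rates (Maran et al., 2024b;c; Hu & Simchi-Levi, 2026).

**Why equations?** Maran et al. (2024a) justify their model by pointing to three equations that govern physical systems: those of Laplace, of heat and of d'Alembert. Their algorithms then use only the smoothness of the solutions. An equation says more, because a solution is determined by data on a hypersurface. One would therefore expect each of the three to replace $d$ by $d-1$, as elliptic equations do in regression (Doumèche, 2026). We show that in online RL this expectation is right for two of them and wrong for the third.

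**Our contributions.** We define smooth MDPs governed by an equation (Section 3) and design an algorithm for them, Legendre-Whitney (Section 4). We then prove the following (Section 5).

1. The Laplace and heat equations lower the dimension in the minimax regret by exactly one.
2. The wave equation lowers it by strictly less than one, and in high dimension it does not lower it at all. This is our main result.
3. The failure is specific to online interaction. Waves admit approximate linear representations of the size expected in dimension $d-1$, and a simulator can exploit them.

Section 6 discusses earlier work. All proofs are in Appendix B.

## 2. Preliminaries

**Markov decision processes and policies.** The state and action spaces are $\mathcal S=[-1,1]^{d_S}$ and $\mathcal A=[-1,1]^{d_A}$, and $\mathcal Z=\mathcal S\times\mathcal A=[-1,1]^d$. Each episode has $H$ stages and starts from a state chosen arbitrarily by the environment. Playing $z=(s,a)$ at stage $h$ yields the reward $r_h(z)$ plus $1$-subgaussian noise. For $h<H$, the next state has density $p_h(\cdot|z)$.

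**Value functions and Bellman operators.** We write $Q_h^\pi,V_h^\pi$ for the value functions of a policy, and $Q_h^*,V_h^*$ for the optimal ones. As in Maran et al. (2024a), we assume $|Q_h^\pi|\le1$. With $P_hf(z)=\int f(s')p_h(s'|z)\,ds'$, we have $Q_h^*=r_h+P_hV^*_{h+1}$, the last term being absent for $h=H$.

**Agent's goal.** The agent minimizes $R_K=\sum_{k\le K}(V_1^*-V_1^{\pi_k})(s_1^k)$.

**Smoothness of real functions.** Fix an integer $\nu\ge0$ and put $\beta=\nu+1$. The space $\mathcal C^{\nu,1}$ has norm $\max_{|\alpha|\le\beta}\|D^\alpha f\|_\infty$. To a dimension $D$ we associate the regret exponent
$$\mathsf e(D)=\frac{\beta+D}{2\beta+D}.$$

## 3. Equations in MDPs

Let $\mathcal L\neq0$ be a linear differential operator with constant real coefficients. Let $\mathcal U$ be the set of $u$ with $\|u\|_{\mathcal C^{\nu,1}}\le1$ that solve $\mathcal Lu=0$ inside $\mathcal Z$, in the sense of distributions.

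**Assumption 1** *($\mathcal L$-governed MDP).* For a known $B\ge1$, all the functions $r_h(\cdot)$ and $p_h(s'|\cdot)$ belong to $B\,\mathcal U$.

This is a Strongly Smooth MDP of order $\nu$ that also satisfies the equation. We denote the minimax expected regret of this class by $R_K^*(\mathcal L)$. Integrating over $s'$ gives
$$P_hf\in B\|f\|_{L^1}\,\mathcal U\qquad\text{for every bounded measurable }f.\tag{1}$$

The state contains the physical time and at least one spatial coordinate, and the action consists of the remaining coordinates. For instance, a probe carried through a field may control only its lateral position. Thus
$$z=(t,x,a),\qquad x\in\mathbb R^q,\quad a\in\mathbb R^m,\qquad q=d_S-1\ge1,\quad m=d_A\ge1.$$
The three operators of interest are
$$\mathcal L_{\rm Lap}=\partial_t^2+\Delta_{x,a},\qquad \mathcal L_{\rm heat}=\partial_t-\Delta_{x,a},\qquad \mathcal L_{\rm wave}=\partial_t^2-\Delta_{x,a}.$$

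**Definition 1.** $\mathcal L$ is *regularizing* if its continuous solutions are smooth and there is $C_{\mathcal L}\ge1$ such that
$$|\partial_du(z)|\le C_{\mathcal L}\,\tau^{-1}\sup|u|$$
for every solution $u$ on the open cube of center $z$ and half-side $\tau\le1$.

The Laplace and heat operators are regularizing (Evans, 2010, §§2.2.3 and 2.3.3). The wave operator is not.

## 4. Boundary-Adapted Legendre Representations

### 4.1 Partitions and features

Fix $D\in\{d-1,d\}$, and let $\rho$ be the largest power of two not exceeding $K^{-1/(2\beta+D)}$. We partition $\mathcal Z$ into a family $\mathcal P$ of cells.

- For $D=d$, the cells are cubes of side $\rho$. This choice ignores the equation.
- For $D=d-1$ and regularizing $\mathcal L$, we cut the first $d-1$ coordinates into cubes of side $\rho$. We then bisect each column along $z_d$ until every piece $c$ has length at most $\max\{\rho,\ \mathrm{dist}(c,\partial\mathcal Z)/(6C_{\mathcal L})\}$.

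Let $N=\max\{\nu,\lceil\log_2K\rceil\}$. On each cell, take the $\widetilde N=(N+1)^d$ products of Legendre polynomials of degree at most $N$ in each variable, orthonormal for the uniform distribution on the cell. The feature vector $\varphi(z)$ lists their values at the center of the dyadic cube of side $\rho^\beta$ containing $z$. It satisfies $\|\varphi(z)\|_2\le\widetilde N$.

**Lemma 1.** *We have $|\mathcal P|=\widetilde O(\rho^{-D})$. Moreover, there is $\zeta=O(\rho^\beta)$ with the following property for large $K$. For every $u\in\mathcal U$ and every cell, some $\theta$ with $\|\theta\|_2\le2$ satisfies $|u-\varphi^\top\theta|\le\zeta$ on that cell.*

### 4.2 The algorithm: Legendre-Whitney

A union bound over value functions would spoil the exponent. We avoid it by keeping the value estimates decreasing and regressing on their *decrements*. Each decrement is estimated only from data collected after it was fixed.

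**Regression tasks.** A task consists of a stage $h$, a first episode $j$, a weight $w$, and responses $y^i$ with mean $u(z_h^i)$, where $u\in w\,\mathcal U$. In episode $k$, let $I$ be the set of $i\in[j,k)$ for which $z_h^i$ lies in the cell of $z$, and write $\varphi_i=\varphi(z_h^i)$. The task returns the estimate $\hat u(z)=\varphi(z)^\top\hat\theta$ and a bonus $b(z)$, where
$$\hat\theta\in\arg\min_{\|\theta\|_2\le2w}\sum_{i\in I}(y^i-\varphi_i^\top\theta)^2,\qquad G=\widetilde N^2\,\mathrm{Id}+\sum_{i\in I}\varphi_i\varphi_i^\top,$$
$$b(z)=C_0\big(\widetilde N\sqrt{w\iota}+\zeta\sqrt{|I|}\big)\|\varphi(z)\|_{G^{-1}}+C_0\zeta.$$
Here $\iota=\log(2KH/\delta)$ and $C_0$ is a large constant.

**Decrements.** Let $\mathrm{low}(j)$ be the largest power of two dividing $j$, and let $j^-=j-\mathrm{low}(j)$. Let $\mathcal J(k)$ be the set of positive terms of the sequence $k,k^-,(k^-)^-,\dots$ Starting from $Q_h^0=V_h^0=1$, define $f_h^j=V_h^{j^-}-V_h^j$. Then
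$$V_h^k=1-\sum_{j\in\mathcal J(k)}f_h^j.$$

**Episode $k$.** For $h=H,\dots,1$:

1. Compute $\hat r_h$ from the task with first episode $1$, weight $B$ and the observed rewards as responses.
2. If $h<H$, compute $\hat u_h^j$ for each $j\in\mathcal J(k)$. Its task has first episode $j$, weight $B\|f_{h+1}^j\|_{L^1}$ and responses $f_{h+1}^j(s_{h+1}^i)$.
3. Let $b_h^k$ be the sum of the bonuses of these tasks, and set
$$\bar Q_h^k=\hat r_h+\mathbf 1_{h<H}\Big(1-\sum_{j\in\mathcal J(k)}\hat u_h^j\Big)+b_h^k,$$
$$Q_h^k=\max\{-1,\min\{Q_h^{k-1},\bar Q_h^k\}\},\qquad V_h^k=\max_aQ_h^k.$$

The agent then acts greedily. All these functions are constant on the cubes of a grid of size $\mathrm{poly}(K)$, and the regressions are convex programs. For fixed $d$ and $\nu$, the running time is therefore polynomial in $K$ and $H$.

### 4.3 Why are waves different?

Informally, a hard instance hides one rewarding action at each of many states. A wave can be focused on such a spot, but its energy is conserved, so it leaks to all other times. Spreading the states over $T$ instants gives $T$ times more spots, and it also gives the agent $T$ times more information about each one. This suggests that the dimension is $d-1$.

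However, the leak disperses and has small amplitude. It can be cancelled *at the visited states* by waves of much higher frequency, without violating the smoothness bound. The leak then survives only between those states. A simulator can look there, and an online agent cannot.

## 5. Theoretical Guarantees

**Theorem 1.** *In an $\mathcal L$-governed MDP, with probability at least $1-\delta$, Legendre-Whitney satisfies*
$$R_K\le\widetilde O\big(HK^{\mathsf e(D)}\big).$$
*This holds with $D=d-1$ if $\mathcal L$ is regularizing, and with $D=d$ for every $\mathcal L$.*

The proof is in Appendix B.2. For the first two equations, the exponent cannot be improved (Appendices B.3 and B.4).

**Theorem 2.** *For every fixed $H$, both $R_K^*(\mathcal L_{\rm Lap})$ and $R_K^*(\mathcal L_{\rm heat})$ equal $K^{\mathsf e(d-1)+o(1)}$.*

We now come to the main result, proved in Appendices B.3 and B.5.

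**Theorem 3.** *For every fixed $H$,*
$$R_K^*(\mathcal L_{\rm wave})\ge K^{\mathsf e(d-1+\kappa)-o(1)},\qquad \kappa=\min\Big\{1,\ \frac{q^2}{4\beta+4},\ \frac{qm}{4\beta+q}\Big\}>0.$$
*In particular, if $(d_S-1)^2\ge4\nu+8$ and $(d_S-1)(d_A-1)\ge4\nu+4$, then*
$$R_K^*(\mathcal L_{\rm wave})=K^{\mathsf e(d)+o(1)},$$
*and this exponent is attained without using the equation.*

For example, the equation does not help when $(d_S,d_A)=(4,3)$ and $\nu=0$, or when $(d_S,d_A)=(17,6)$ and $\nu\le19$. The lower bounds use i.i.d. initial states from a known finite set. For $H\ge2$, they hold even with known, noiseless rewards.

The next result shows that the size of the function class does not explain Theorem 3. It is proved in Appendix B.6.

**Proposition 4.** *For every $\mathcal L$, including $\mathcal L_{\rm wave}$, and every $\sigma>0$:*

*(i) For all $\rho\in(0,1)$, the set $\mathcal U$ is within uniform distance $O(\rho^\beta)$ of a linear space of dimension $O(\rho^{-(d-1)-\sigma})$.*

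*(ii) With a generative model, $\widetilde O\big(H(H/\varepsilon)^{2+(d-1+\sigma)/\beta}\big)$ samples suffice to find, with high probability, a policy that is $\varepsilon$-optimal from every state.*

In contrast, the proof of Theorem 3 shows that an online agent needs $\varepsilon^{-2-(d-1+\kappa)/\beta+o(1)}$ episodes to reach expected suboptimality $\varepsilon$.

## 6. Comparison with Related Literature

The table reports the exponent of $K$ in the regret.

| | Laplace, heat | Wave |
|---|---|---|
| Legendre-LSVI (Maran et al., 2024a) | $\frac{\beta+2d}{2\beta+d}$ | same |
| Legendre-Eleanor (Maran et al., 2024a) | $\frac{\beta+3d/2}{2\beta+d}$ | same |
| Cinderella (Maran et al., 2024c) | $\frac{\beta+2d}{2\beta+2d}$ | same |
| SOVI (Hu & Simchi-Levi, 2026), if $2\beta>d$ | $\frac{\beta+d_S+d_A/2}{2\beta+d_S}$ | same |
| **Legendre-Whitney** | $\frac{\beta+d-1}{2\beta+d-1}$ | $\frac{\beta+d}{2\beta+d}$ |
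| **Lower bound** | $\frac{\beta+d-1}{2\beta+d-1}$ | $\frac{\beta+d-1+\kappa}{2\beta+d-1+\kappa}$ |

### 6.1 Smooth and kernelized MDPs

Local polynomial features are used by Maran et al. (2024c). Hu & Simchi-Levi (2026) use local Legendre features and an analogue of (1). Their rate is minimax for Sobolev balls, and it enters the table through the inclusion $\mathcal C^{\nu,1}\subset H^\beta$. Maran et al. (2024b) obtain the simulator rate $\varepsilon^{-2-d/\beta}$. None of these works exploits an equation.

Our algorithm also borrows monotone value estimates (He et al., 2023), reference values (Zhang et al., 2020) and the binary decomposition of Fenwick (1994). The partition follows the idea of boundary-concentrated finite elements (Khoromskij & Melenk, 2003).

### 6.2 Physics-informed learning

The statistical benefit of an equation has been studied in regression (Doumèche et al., 2024; Koshizuka & Sato, 2025) and in black-box optimization (Phan-Trong et al., 2024). The closest work is Doumèche (2026), where the rate of dimension $d-1$ appears for elliptic equations. Proposition 4 belongs to this line of work and serves here as a benchmark. Theorem 3 depends on a combination absent from those problems: the agent must maximize over some coordinates while the environment chooses the others.

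### 6.3 Misspecified linear models

Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal vectors to show that an approximation error can be amplified by the square root of the number of features. This amplification is what restricts Legendre-Eleanor to $d<2\beta$. Theorem 3 and Proposition 4(i) show that a polynomial loss is unavoidable for a classical function class, whatever features and algorithm are chosen.

**Some condition on the dimensions is necessary.** Take $H=1$ and initial states fixed in advance. With $n$ features, misspecification $\zeta$ and $A$ actions, Takemura et al. (2021) obtain regret $\widetilde O(\sqrt{nK\log A}+\zeta\sqrt nK)$. Discretizing the actions and using Proposition 4(i) with $\rho=K^{-1/(2\beta)}$ gives the exponent $\frac12+\frac{d-1}{4\beta}$. This is below $\mathsf e(d)$ when $2\beta>d(d-1)$. So in this setting, for $d_S\asymp d_A$, the threshold $\nu\asymp d^2$ of Theorem 3 has the right order.

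## 7. Conclusions

The three equations that motivate smooth MDPs all save a dimension when a simulator is available. Online, the Laplace and heat equations keep this saving, while the wave equation loses part or all of it.

**Future works.** When $\kappa<1$, we only know that the exponent for waves lies between $\mathsf e(d-1+\kappa)$ and $\mathsf e(d)$. We also do not know whether the loss persists when the initial states have a bounded density.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Brenner (1985). On scattering and everywhere defined scattering operators for nonlinear Klein–Gordon equations. *J. Differential Equations* 56.
- Doumèche (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
- Doumèche, Bach, Biau, Boyer (2024). Physics-informed kernel learning. arXiv:2409.13786.
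- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Evans (2010). *Partial Differential Equations*, 2nd ed. AMS.
- Fenwick (1994). A new data structure for cumulative frequency tables. *Softw. Pract. Exp.* 24.
- Gross (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57.
- Guo, Peng, Wang (2008). Decay estimates for a class of wave equations. *J. Funct. Anal.* 254.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Khoromskij, Melenk (2003). Boundary concentrated finite element methods. *SIAM J. Numer. Anal.* 41.
- Koshizuka, Sato (2025). Understanding generalization in physics informed models through affine variety dimensions. arXiv:2501.18879.
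- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Maran, Metelli, Papini, Restelli (2024a). No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792.
- Maran, Metelli, Papini, Restelli (2024b). Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. *COLT*.
- Maran, Metelli, Papini, Restelli (2024c). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*.
- Phan-Trong, Tran, Shilton, Gupta (2024). PINN-BO: a black-box optimization algorithm using physics-informed neural networks. *ECML PKDD*.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Song, Sun (2019). Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475.
- Strohmer, Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
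- Takemura et al. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## A. Notation

| Symbol | Meaning |
|---|---|
| $\beta,\ q,\ m$ | $\nu+1,\ d_S-1,\ d_A$, so that $q+m=d-1$ |
| $\mathcal U$ | solutions of $\mathcal Lu=0$ in the unit ball of $\mathcal C^{\nu,1}$ |
| $\rho,\ \zeta,\ \widetilde N$ | mesh size, approximation error, number of features per cell |
| $\lambda,\ g=\lambda^\sigma$ | dilation factor and slack factor in the lower bounds |
| $C,\ c$ | positive constants independent of $K,H,\delta,\rho,\lambda$ |
| $\widetilde O$ | hides such constants and logarithmic factors |

## B. Omitted Proofs

### B.1 Proof of Lemma 1

The count is immediate for $D=d$. For $D=d-1$, a cell of length $\ell$ is half of a piece that failed the stopping rule, so it lies within $C\ell$ of $\partial\mathcal Z$. That region has volume at most $C\ell$, and the cell has volume $\ell\rho^{d-1}$. Hence each of the $O(\log(2/\rho))$ possible lengths occurs at most $C\rho^{-(d-1)}$ times.

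On a cube of side $\rho$, the Taylor polynomial of degree $\nu$ has error $C\rho^\beta$. Any other cell is at some distance $\tau$ from the boundary and has length $\ell\le\tau/(6C_{\mathcal L})$. Expand $u$ to degree $\nu$ in the first $d-1$ variables, again with error $C\rho^\beta$. The coefficients are restrictions to a segment of the functions $D^\alpha u$ with $|\alpha|\le\nu$, which are continuous solutions bounded by one.

Applying Definition 1 on $N$ nested cubes gives $|\partial_d^ND^\alpha u|\le(C_{\mathcal L}N/\tau)^N$ on the cell. So each coefficient differs from a polynomial in $z_d$ of degree below $N$ by at most
$$\frac{(C_{\mathcal L}N\ell/\tau)^N}{N!}\le(e/6)^N\le\frac1K.$$

For large $K$, the resulting polynomial is bounded by $2$, and Parseval's identity gives $\|\theta\|_2\le2$. Since $u$ is Lipschitz, rounding $z$ adds an error $C\rho^\beta$. ∎

### B.2 Proof of the regret bound (Theorem 1)

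The estimates $V_h^k$ decrease in $k$ and lie in $[-1,1]$. Hence $0\le f_h^j\le2$, and all weights are at most $2^{d_S+1}B$. The function $f_{h+1}^j$ is determined before episode $j$ starts. By (1), each decrement therefore defines a valid task, with $u=P_hf_{h+1}^j$.

**Lemma 2.** *With probability at least $1-\delta/2$, every task satisfies $|\hat u-u|\le b$ everywhere and in all episodes.*

*Proof.* Fix a task and a cell, and condition on the history before the task starts. The case $w=0$ is trivial. Lemma 1 provides $\theta^*$ with $\|\theta^*\|_2\le2w$ and approximation error at most $w\zeta$.

The noise $\epsilon_i=y^i-u(z_h^i)$ satisfies, conditionally on the past,
$$\mathbb Ee^{x\epsilon_i}\le e^{2wx^2}\qquad\text{for }|x|\le\tfrac12.$$
For rewards, this holds because $w\ge1$. For decrements, it follows from $e^{xy}\le1+xy+x^2y^2$ and $\mathbb E(y^i)^2\le2w$.

Fix $\theta$ with $\|\theta\|_2\le2w$, and put $\Delta_i=\varphi_i^\top(\theta-\theta^*)$, so that $|\Delta_i|\le4w\widetilde N$. Apply Ville's inequality with $x_i=\Delta_i/(16w\widetilde N)$. With probability $1-\delta'$, at all times,
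$$\sum_{I}\Delta_i\epsilon_i\le\tfrac18\sum_I\Delta_i^2+16w\widetilde N\log(1/\delta').$$
Take a union bound over tasks, cells, and a net of the ball of mesh $w/(K\widetilde N)$. Since $\max_i|\epsilon_i|\le C\iota$ with probability $1-\delta/4$, the inequality extends to all $\theta$, with last term $Cw\widetilde N^2\iota$.

For $\theta=\hat\theta$, optimality gives $\sum\Delta_i^2\le2\sum\Delta_i\epsilon_i+2w\zeta\sum|\Delta_i|$. Combining the two inequalities and using $w\le C$,
$$\|\hat\theta-\theta^*\|_G^2\le C\big(w\widetilde N^2\iota+|I|\zeta^2\big).$$
The Cauchy–Schwarz inequality completes the proof. ∎

On this event,
$$r_h+P_hV_{h+1}^k\le\bar Q_h^k\le r_h+P_hV_{h+1}^k+2b_h^k.$$
Induction on $k$, and backward on $h$, gives $Q_h^*\le Q_h^k\le\bar Q_h^k$. Unrolling $V_h^k-V_h^{\pi_k}$ along each trajectory and applying Azuma's inequality,
$$R_K\le2\sum_{h,k}b_h^k(z_h^k)+C\sqrt{HK\iota}.$$

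Suppose that a task of weight $w$ sees $n$ visits to a cell. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum\|\varphi\|^2_{G^{-1}}\le2\widetilde N\log(1+n)$ over these visits. As $\widetilde N$ is polylogarithmic, their bonuses sum to $\widetilde O(\sqrt{wn}+\zeta n)$.

Now fix $h$, and consider the decrement tasks with a given value of $\mathrm{low}(j)$.

- The intervals $(j^-,j]$ are disjoint. By monotonicity, the weights of these tasks sum to at most $2^{d_S+1}B$.
- Task $j$ is used exactly in the episodes $[j,j+\mathrm{low}(j))$. These intervals are also disjoint, so the visits sum to at most $K$.

By Cauchy–Schwarz over tasks and cells, their total bonus is $\widetilde O(\sqrt{|\mathcal P|K}+\zeta K)$. The reward task obeys the same bound, and $\mathrm{low}(j)$ takes $O(\log K)$ values. Therefore
$$R_K\le\widetilde O\big(H\sqrt{\rho^{-D}K}+H\rho^\beta K\big)=\widetilde O\big(HK^{\mathsf e(D)}\big).\qquad∎$$

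### B.3 From needles to regret

Let $\mathcal L$ be one of the three operators. Let $\lambda$ be a large integer, and let $g=\lambda^\sigma$ for a small constant $\sigma\in(0,1/4)$. We work on $[-\lambda,\lambda]^d$, and call $u$ a *solution* if $z\mapsto u(\lambda z)$ solves the equation. Put
$$\mathcal E=\{\eta\in(\pi/\lambda)\mathbb Z^m:1\le|\eta|\le2\},\qquad|\mathcal E|\asymp\lambda^m.$$

A *needle system* consists of $M\le\lambda^{O(1)}$ states $s_i$ and smooth complex functions $v_{i,\eta}(s)$, for $\eta\in\mathcal E$, with three properties.

- **(N1)** Each $v_{i,\eta}(s)e^{\mathrm i\eta\cdot a}$ is a solution.
- **(N2)** For $|\alpha|\le\beta$, we have $|D^\alpha v_{i,\eta}|\le g$ and $\sum_i|D^\alpha v_{i,\eta}|^2\le\lambda^m$ everywhere. Derivatives of order $\beta+1$ are at most $\lambda^{O(1)}$.
- **(N3)** The numbers $E_{ij}=|\mathcal E|^{-1}\sum_\eta|v_{i,\eta}(s_j)-\mathbf 1_{i=j}|^2$ satisfy $\sum_j(E_{ij}+E_{ji})\le g^{-1/2}$ for each $i$.

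**Lemma 3.** *Let $\kappa'\ge0$. Suppose that, for every small $\sigma$ and all large $\lambda$, there is a needle system with $M\ge c\lambda^{q+\kappa'}g^{-q}$. Then $R_K^*(\mathcal L)\ge K^{\mathsf e(d-1+\kappa')-o(1)}$.*

*Proof.* Draw $a_1,\dots,a_M$ independently and uniformly from $[-\lambda,\lambda]^m$, and define
$$W_i(s,a)=\frac1{|\mathcal E|}\,\mathrm{Re}\sum_\eta v_{i,\eta}(s)e^{\mathrm i\eta\cdot(a-a_i)},\qquad u=\sum_iW_i.$$

*The instance.* At a fixed point and for $|\alpha|\le\beta$, the variables $D^\alpha W_i$ are independent, centered and bounded by $Cg$. By Parseval's identity and (N2), their variances sum to at most $C$. For $j\ne i$ we also have $|W_j(s_i,a)|\le\sqrt{E_{ji}}$. Apply the inequalities of Bernstein and Hoeffding on a net of $\lambda^{O(1)}$ points. They show that the following event $\mathcal G$ has probability $1-o(1)$:
$$\|u\|_{\mathcal C^{\nu,1}}\le g^2,\qquad\sup_a|u(s_i,a)-W_i(s_i,a)|\le\tfrac18\quad\text{for all }i.$$

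Put $\varepsilon=g^{-2}\lambda^{-\beta}/2$ and $r_1(z)=\varepsilon u(\lambda z)$, with standard Gaussian noise. All other rewards vanish and all transitions are uniform. On $\mathcal G$, this MDP satisfies Assumption 1. In dilated coordinates, the initial states are i.i.d. and uniform on $\{s_i\}$.

By (N3), $W_i(s_i,a_i)\ge1-g^{-1/4}$. So on $\mathcal G$, any action with $W_i(s_i,a)\le1/2$ loses at least $\varepsilon/5$ at $s_i$.

*The information bound.* Let $\mathbb P$ be the joint law of the $a_j$ and the interaction. Let $\mathbb P_i$ be the same law with $W_i$ removed from $u$. Under $\mathbb P_i$, the interaction is independent of $a_i$. By Parseval's identity and (N3), for any fixed actions $a'_j$,
$$\sum_j\mathbb E_{a_i}W_i(s_j,a'_j)^2\le2/|\mathcal E|.$$
This has two consequences. First,
$$\mathrm{KL}(\mathbb P_i\|\mathbb P)\le\frac{K\varepsilon^2}{M|\mathcal E|}.$$
Second, under $\mathbb P_i$, the action that $\pi_k$ selects at $s_i$ has $W_i>1/2$ with probability at most $8/|\mathcal E|$.

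Suppose that $K\le M|\mathcal E|/(8\varepsilon^2)$. By Pinsker's inequality, the latter probability is at most $1/4+o(1)$ under $\mathbb P$. So in every episode, with probability at least $1/2$, the event $\mathcal G$ holds and the agent loses $\varepsilon/5$. Some realization in $\mathcal G$ therefore has expected regret at least $\varepsilon K/10$.

With $D=d-1+\kappa'$, the condition on $K$ holds for some $\lambda\asymp K^{1/(2\beta+D-q\sigma)}$. The regret is then at least
$$cK^{1-\frac{\beta+2\sigma}{2\beta+D-q\sigma}},$$
and $\sigma$ is arbitrarily small. ∎

For $H\ge2$, the same function can be hidden in the transitions. Let $f$ be $\varepsilon u(\lambda\,\cdot)$ clipped to $[-\frac12,\frac12]$. Take $p_1(s'|z)=2^{-d_S}(1+t'f(z))$, where $s'=(t',x')$, and let the only reward be $r_2(z)=t$. Then $Q_1^*=f/3$, and the one-step divergence between two such models is at most $(f-f')^2$. Only the constants change.

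### B.4 The Laplace and heat equations (Theorem 2)

Write $y=(t,x_2,\dots,x_q)\in\mathbb R^q$, with dual variable $\xi=(\xi_1,\xi')$. Place the states on the face $x_1=-\lambda$, with $y_i$ ranging over $g\mathbb Z^q\cap[-\lambda,\lambda]^q$. For $\chi\in C_c^\infty(\mathbb R^q)$ of integral one, set
$$v_{i,\eta}(s)=\int\chi(\xi)\,e^{\mathrm i\xi\cdot(y-y_i)-\gamma(\xi)(x_1+\lambda)}\,d\xi.$$
Here $\gamma^2=|\eta|^2+|\xi|^2$ for the Laplace equation, and $\gamma^2=|\eta|^2+|\xi'|^2+\mathrm i\xi_1/\lambda$ for the heat equation. Substitution gives (N1).

The principal root satisfies $\mathrm{Re}\,\gamma\ge1$, and its derivatives are uniformly bounded on the support of $\chi$. Integration by parts gives
$$|D^\alpha v_{i,\eta}|\le C_{\alpha,n}(1+|y-y_i|)^{-n}\qquad\text{for every }n,$$
which implies (N2) and (N3). Lemma 3 with $\kappa'=0$ gives the lower bound. Theorem 1 with $\delta=1/K$ gives the upper bound. ∎

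### B.5 The wave equation (Theorem 3)

Fix $\kappa'\in(0,\kappa)$. By Lemma 3 and Theorem 1, it suffices to build a needle system with $M\ge c\lambda^{q+\kappa'}g^{-q}$. The number
$$c_0=\min\Big\{\frac{(1-\kappa')q}2,\ \frac q2-\frac{2\kappa'(\beta+1)}q\Big\}$$
is positive. Take $\sigma$ so small that
$$(2\beta+2)\sigma\le c_0/3,\qquad(4\beta+2)\sigma+\kappa'(1+4\beta/q)\le m.\tag{2}$$
Then fix a large moment exponent $p\ge\max\{4,3q/c_0\}$, and let $\lambda\to\infty$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The constants $C$ may depend on $p$, but those hidden in the exponents of $\lambda^{O(1)}$ and $\lambda^{O(1/p)}$ do not.

The construction is a randomized Kaczmarz iteration (Strohmer & Vershynin, 2009) with growing bandwidth. As in the golfing scheme of Gross (2011), each correction uses a fresh random point.

**Step 1: focused waves.** Fix $\eta\in\mathcal E$. Put $L=4\lambda$ and $\omega(\xi)=\sqrt{|\xi|^2+|\eta|^2}$, and let $x$ range over the torus $(\mathbb R/L\mathbb Z)^q$. A *half-wave* is a finite sum
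$$v(t,x)=\sum_{\xi\in(2\pi/L)\mathbb Z^q}c_\xi\,e^{\mathrm i(\xi\cdot x+\omega(\xi)t)}.$$
Every half-wave satisfies (N1).

Let $\chi$ be smooth and radially nonincreasing, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $1\le\Lambda\le\lambda^3$, let $k_\Lambda$ be the half-wave with coefficients $\chi(\xi/\Lambda)/Z_\Lambda$, where $Z_\Lambda=\sum_\xi\chi(\xi/\Lambda)\asymp(L\Lambda)^q$. Then $|k_\Lambda|\le k_\Lambda(0)=1$, and
$$|D^\alpha k_\Lambda|\le C\Lambda^{|\alpha|},\qquad\|D^\alpha k_\Lambda(t,\cdot)\|^2_{L^2}\le C\Lambda^{2|\alpha|-q},\tag{3}$$
$$|k_\Lambda(0,x)|\le C_n(1+\Lambda|x|)^{-n}\quad\text{for every }n,\tag{4}$$
$$|k_\Lambda(t,x)|\le C\Lambda^{1-q/2}|t|^{-q/2}\quad\text{for }0<|t|\le\lambda.\tag{5}$$

The bounds (3) follow from the triangle inequality and Parseval's identity. For the others, Poisson summation writes $k_\Lambda(t,x)$ as a factor of order $\Lambda^{-q}$ times $\sum_{y\in x+L\mathbb Z^q}\mathcal I(t,y)$, where
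$$\mathcal I(t,y)=\int_{\mathbb R^q}\chi(\xi/\Lambda)e^{\mathrm i(\xi\cdot y+\omega(\xi)t)}d\xi.$$
Taking $t=0$ gives (4). The classical Klein–Gordon dispersive estimate (Brenner, 1985; Guo et al., 2008) states that
$$|\mathcal I(t,y)|\le C\Lambda^{1+q/2}|t|^{-q/2},$$
and by scaling it is uniform in the mass $|\eta|\in[1,2]$. We apply it to the term with $|y|<2\lambda$, of which there is at most one. In the other terms the phase has gradient at least $|y|/2$, and integration by parts bounds them by $C_n\Lambda^q|y|^{-n}$. This proves (5).

On half-waves whose coefficients vanish wherever $\chi(\xi/\Lambda)$ does, define the Hilbert norm
$$[v]_\Lambda^2=L^q\sum_\xi|c_\xi|^2/\chi(\xi/\Lambda).$$
It is nonincreasing in $\Lambda$ and dominates $\|v(t,\cdot)\|_{L^2}$. The inner product of $v$ with $k_\Lambda(\cdot-y)$ is $L^qv(y)/Z_\Lambda$. Hence $v\mapsto v-v(y)k_\Lambda(\cdot-y)$ is an orthogonal projection.

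**Step 2: the construction.** Let $T=\lfloor\lambda^{\kappa'}\rfloor$ and $\Delta=\lambda/T$. At each time $\Delta,2\Delta,\dots,T\Delta$, draw a *layer* of $L^q$ independent uniform points of the torus.

Fix $\asymp(\lambda/g)^q$ cubes of side $g$ in $[0,\lambda]^q$, at mutual distance at least $g$. In every layer, *select* the first point that falls in each cube. A cube is empty with probability at most $e^{-g^q}$. So with probability $1-o(1)$, we select $M_0\asymp T(\lambda/g)^q$ points, one per cube and layer.

Condition on one layer, at time $t_0$. List the points of the other layers as $y_j=(t_j,x_j)$, $1\le j\le J$, in a fixed order in which $l_j=|t_j-t_0|/\Delta$ is nondecreasing. Define
$$\Lambda(l)=g^2l^{2/q},\qquad\Lambda_j=\Lambda(l_j),\qquad\mu_j=(L\Lambda_j)^{-q}.$$
Each value of $l_j$ occurs at most $2L^q$ times, so
$$\sum_{j:\,l_j\ge l}\mu_j\le4g^{-2q}/l.\tag{6}$$

For a selected point $s$ of the conditioned layer, set
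$$v_0=k_1(\cdot-s),\qquad v_j=v_{j-1}-Y_j,\qquad Y_j=v_{j-1}(y_j)\,k_{\Lambda_j}(\cdot-y_j).$$
The needle of $s$ is $v_J$. We call this the *scalar case*. In the *vector case*, we stack these functions over all selected $s$ of the layer and use the Euclidean norm. The recursion is unchanged.

In both cases $|D^\alpha v_0|\le C$. In the vector case, this follows from (3) and the Sobolev inequality on disjoint unit balls.

Each step is a projection, so in the scalar case $[v_j]_{\Lambda_j}\le[v_0]_1\le C$. Deterministically, therefore,
$$\|v_j(t,\cdot)\|_{L^2}\le C,\qquad|D^\alpha v_j|\le C\Lambda_j^{|\alpha|+q/2}\le\lambda^{O(1)}.\tag{7}$$

**Step 3: a moment inequality.** Let $\mathbb E_{i-1}$ denote expectation given $y_1,\dots,y_{i-1}$. Comparing Fourier coefficients shows that, for every $t$,
$$\mathbb E_{i-1}Y_i(t,\cdot)=L^{-q}\,k_{\Lambda_i}(0,\cdot)*v_{i-1}(t,\cdot).\tag{8}$$
By (4), this is a convolution with a kernel of $L^1$ norm at most $C\mu_i$.

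Fix $t$ and $\alpha$. Suppose that the numbers $b_i$ satisfy, for all $x$,
$$\big\|\mathbb E_{i-1}|D^\alpha Y_i(t,x)|^2\big\|_{p/2}\le C\mu_ib_i^2,\qquad\mathbb E|D^\alpha Y_i(t,x)|^p\le C\mu_ib_i^p.$$
We claim that
$$\sup_x\|D^\alpha v_j(t,x)\|_p\le2\sup_x|D^\alpha v_0(t,x)|+Cg^{-2q/p}\max_{i\le j}b_i.\tag{9}$$

We use the Burkholder–Rosenthal inequality for martingale differences $X_i$ in a Hilbert space (Pinelis, 1994, Theorem 4.1):
$$\Big\|\sum X_i\Big\|_p\le C_p\Big\|\sum\mathbb E_{i-1}|X_i|^2\Big\|_{p/2}^{1/2}+C_p\Big(\sum\mathbb E|X_i|^p\Big)^{1/p}.$$
Take $X_i=D^\alpha(Y_i-\mathbb E_{i-1}Y_i)(t,x)$. By (6), all partial sums are bounded by the last term of (9). Let $\Phi$ be the maximum of the left side of (9) over the indices $0,\dots,j$. By (8), (6) and Minkowski's inequality, the conditional means contribute at most $Cg^{-2q}\Phi\le\Phi/2$. Absorbing this term proves (9).

Put $A_i=\sup_x\|v_{i-1}(t_i,x)\|_p$. Since $x_i$ is uniform and independent of $v_{i-1}$, for $n\in\{2,p\}$ we have
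$$\mathbb E_{i-1}|D^\alpha Y_i(t,x)|^n=L^{-q}\int|v_{i-1}(t_i,x')|^n\,|D^\alpha k_{\Lambda_i}(t-t_i,x-x')|^n\,dx'.$$
This gives two admissible choices of $b_i$.

- **(a)** By (3) and Minkowski's inequality, $b_i=A_i\Lambda_i^{|\alpha|}$ is always admissible.
- **(b)** In the scalar case with $\alpha=0$, suppose that $A_i\le1$, that $0<|t-t_i|\le\lambda$, and that $\Lambda_i|t-t_i|^{-q/2}\le CF$ for some $F\le1$. Then $b_i=F^{1-2/p}$ is admissible. Indeed, (5) and (7) bound the conditional second moment by $C\mu_iF^2$, while (3) and (5) bound the $p$-th moment by $C\mu_iF^{p-2}$.

**Step 4: smoothness (N2).** In the scalar case, we prove by induction that
$$A_j\le\Lambda_j^{-\beta}.\tag{10}$$
Let $l=l_j$ and $F=\Lambda(l)(l\Delta)^{-q/2}$. The quantity
$$F\Lambda(l)^\beta=g^{2\beta+2}\,l^{2(\beta+1)/q}\,(l\Delta)^{-q/2}$$
is monotone in $l$. Evaluating it at $l=1$ and $l=T$, and using (2), bounds it by $\lambda^{-2c_0/3}$. Since $F\ge\lambda^{-q/2}$ and $p\ge3q/c_0$,
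$$F\le F^{1-2/p}\le\lambda^{-c_0/3}\Lambda_j^{-\beta}.$$

Apply (9) to $v_{j-1}$ at time $t_j$. There are three contributions.

- By (5), $|v_0(t_j,\cdot)|\le CF$.
- If $l_i<l/2$, then $|t_j-t_i|\ge l\Delta/2$, and choice (b) gives $b_i=F^{1-2/p}$.
- If $l_i\ge l/2$, then choice (a) and the induction hypothesis give $b_i\le C\Lambda_j^{-\beta}$.

Thus $A_j\le C(\lambda^{-c_0/3}+g^{-2q/p})\Lambda_j^{-\beta}$, which proves (10) for large $\lambda$. Now (9), choice (a) and (10) give, at every point,
$$\|D^\alpha v_J\|_p\le C\qquad(|\alpha|\le\beta,\ \text{scalar case}).\tag{11}$$

In the vector case, (9) and choice (a) give $A_j\le2\sup|v_0|+1$ by induction. A second application gives, at every point and for all $j$,
$$\|D^\alpha v_j\|_p\le C\Lambda(T)^{|\alpha|}\qquad(|\alpha|\le\beta,\ \text{vector case}).\tag{12}$$

By (7), suprema over $|t|\le\lambda$ and $x$ can be computed, up to an additive error of one, on a net of $\lambda^{O(1)}$ points. Moving these suprema, and the maximum over $j$, inside the norms in (11) and (12) therefore costs a factor $\lambda^{O(1/p)}$.

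Apply Markov's inequality and a union bound over layers, selected points and $\eta$. Outside an event of probability $C\lambda^{O(1)}g^{-p}$, which is $o(1)$ for large $p$, the needles satisfy
$$|D^\alpha v_{i,\eta}|\le g,\qquad\sum_i|D^\alpha v_{i,\eta}|^2\le Tg^2\Lambda(T)^{2\beta}=g^{4\beta+2}T^{1+4\beta/q}\le\lambda^m.$$
The last inequality is (2). Together with (7), this proves (N2).

**Step 5: cancellation (N3).** Work in the vector case, and put $\Gamma=\max_j\sup|v_j|$. By Step 4, $\|\Gamma\|_p\le C\lambda^{O(1/p)}$.

Let $y$ be a point determined by the conditioned layer and $y_1,\dots,y_j$, and let $i>j$. By (8),
$$|\mathbb E_{i-1}Y_i(y)|\le C\Gamma\mu_i.$$
By Hölder's inequality, $|k_\Lambda|\le1$, (3) and $\mu_i\ge\lambda^{-O(1)}$,
$$\mathbb E|Y_i(y)|^2\le\|\Gamma\|_p^2\big(\mathbb E|k_{\Lambda_i}(y-y_i)|^2\big)^{1-2/p}\le C\lambda^{O(1/p)}\mu_i.$$
Martingale differences are orthogonal and $\sum_i\mu_i\le1$. Hence
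$$\mathbb E\Big|\sum_{i>j}Y_i(y)\Big|^2\le C\lambda^{O(1/p)}\sum_{i>j}\mu_i.\tag{13}$$

We use (13) twice.

- *Other layers.* Since $v_j(y_j)=0$, we have $v_J(y_j)=-\sum_{i>j}Y_i(y_j)$. By (6), $\mathbb E|v_J(y_j)|^2\le C\lambda^{O(1/p)}g^{-2q}/l_j$.
- *The same layer.* For a selected point $s'$, the case $j=0$ gives $\mathbb E|v_J(s')-v_0(s')|^2\le C\lambda^{O(1/p)}g^{-2q}$. By (4) and the separation of the cubes, $v_0(s')$ differs from the coordinate vector of $s'$ by less than any power of $1/\lambda$.

Sum over the points and the layers, and average over $\eta$. For large $p$,
$$\mathbb E\sum_{i,j}E_{ij}\le C\lambda^{O(1/p)}\,TL^qg^{-2q}\log\lambda\le C\lambda^{O(1/p)}M_0\,g^{-q}\log\lambda=o(M_0g^{-1/2}).$$
So there is a realization with $M_0$ selected points that satisfies (N2) and has $\sum_{i,j}E_{ij}\le M_0g^{-1/2}/4$. At most half of its indices violate (N3). Deleting them leaves a needle system with $M\ge M_0/2\ge c\lambda^{q+\kappa'}g^{-q}$. ∎

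### B.6 Learning with a simulator (Proposition 4)

We may assume that $\rho$ is a power of two. Split $\mathcal Z$ dyadically, stopping at a cube when its side is $\rho$ or its concentric triple lies in $\mathcal Z$. As in Appendix B.1, there are $O(\ell^{-(d-1)})$ cubes of side $\ell$. On those of side $\rho$, we use polynomials of degree $\nu$.

**Part (i).** Take a cube of side $\ell>\rho$ and rescale its triple to $[-\pi,\pi]^d$. The equation becomes $S(-\mathrm i\partial)u=0$, for a nonzero polynomial $S$ of fixed degree. Put $n=\ell/\rho$ and $\Theta=\rho^{-\sigma/(2d)}$.

Let $\psi\in C_c^\infty((-\pi,\pi)^d)$ equal one on $[-2\pi/3,2\pi/3]^d$, and let $c_\xi$ be the Fourier coefficients of $\psi u$. Let $\phi$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\nu$. Convolving with $n^d\phi(n\,\cdot)$ and using Taylor's theorem gives, on the central cube,
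$$u(z)=\sum_{\xi\in\mathbb Z^d}\hat\phi(\xi/n)\,c_\xi\,e^{\mathrm i\xi\cdot z}+O(\rho^\beta).$$

We keep only the frequencies in
$$\Xi=\Big\{\xi\in\mathbb Z^d:\ |\xi|\le\Theta n,\ \ |S(\xi)|\le\Theta\max_{\alpha\ne0}|D^\alpha S(\xi)|\Big\}.$$
Those with $|\xi|>\Theta n$ contribute $O(\rho^\beta)$, because $\hat\phi$ decays rapidly. For any other $\xi\notin\Xi$, testing the equation against $fe^{-\mathrm i\xi\cdot z}$, with $f\in C_c^\infty$, gives
$$\int uf\,e^{-\mathrm i\xi\cdot z}=-\sum_{\alpha\ne0}\frac{D^\alpha S(\xi)}{\alpha!\,S(\xi)}\int u\,\big((\mathrm i\partial)^\alpha f\big)\,e^{-\mathrm i\xi\cdot z}.$$
Iterating $j$ times from $f=\psi$ gives $|c_\xi|\le C_j\Theta^{-j}$. So these frequencies also contribute $O(\rho^\beta)$.

It remains to count $\Xi$. If $\xi\in\Xi$, then $|U(\xi)|\le\Theta|\partial_iU(\xi)|$ for some $i$ and some derivative $U\not\equiv0$ of $S$, possibly $S$ itself. Otherwise, chaining the reverse inequalities would exclude $\xi$ from $\Xi$.

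On a line in direction $i$ where $U\not\equiv0$, this inequality places $\xi_i$ within $C\Theta$ of a complex root. By the Schwartz–Zippel lemma, $U$ vanishes identically on only $O((\Theta n)^{d-2})$ of the relevant lattice lines. Thus $|\Xi|\le C\Theta^dn^{d-1}$. Summing over the cubes gives total dimension $C\Theta^d\rho^{-(d-1)}\log(2/\rho)$, which proves (i).

**Part (ii).** Suppose that we can query $u$ with subgaussian noise. On a cube of side $\rho$, interpolate at a fixed unisolvent set of nodes, querying each node $\widetilde O(\rho^{-2\beta})$ times.

On a larger cube, query uniform points $z_i$ of its triple and observe $y_i$. Average the functions
$$y_i\,\psi(z_i)\sum_{\xi\in\Xi}\hat\phi(\xi/n)e^{\mathrm i\xi\cdot(z-z_i)}.$$
Their mean is the truncated series of part (i). The trigonometric sum has supremum and mean square $O(|\Xi|)$. By Bernstein's inequality and a net, $\widetilde O(|\Xi|\rho^{-2\beta})$ queries give uniform error $O(\rho^\beta)$. Over all cubes, this amounts to $\widetilde O(\rho^{-2\beta-(d-1)-\sigma})$ queries.

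Finally, run backward value iteration with fresh samples at each stage, clipping the estimates to $[-1,1]$. By (1), each regression target lies in $B(1+2^{d_S})\,\mathcal U$. The greedy policy is then $O(H\rho^\beta)$-optimal from every state. Choosing $\rho^\beta\asymp\varepsilon/H$ proves (ii). ∎
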